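# A short proof that properly chosen block Jacobi steps converge locally quadratically for real normal matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The block Jacobi-like method of Zhou and Brent computes the eigenvalues of a real normal matrix in real arithmetic. They showed that, if the eigenvalues are distinct, the transformations satisfy a separation condition and the process converges, then it ultimately converges quadratically. We give a short proof from two polynomial identities: the transpose of a normal matrix is a polynomial in the matrix, and a $2\times2$ matrix satisfies its characteristic equation. The proof covers every ordering of the steps and uses only part of the original separation condition. For distinct eigenvalues we also show that, near block diagonal form, sorting the real eigenvalues and leaving complex pairs in place eventually enforces this condition.

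## 1. Introduction

Normal matrices are those which commute with their adjoints. For a real matrix $A$ this reads

$$AA^T=A^TA.$$

Jacobi's method was extended to normal matrices by Goldstine and Horwitz [2], and Ruhe [7] proved the quadratic convergence of this extension, which needs complex arithmetic. For the Schur form of a general complex matrix, Mehl [6] obtained local quadratic convergence under special orderings. Zhou and Brent [9] kept the arithmetic real by working with $2\times2$ blocks and annihilating only those below the diagonal. Their method is the final refinement stage in a recent algorithm of Mataigne and Absil [5], who rely on its quadratic convergence.

The main theorem of [9] is stated at the start of Section 3 of that paper. It says that, for distinct eigenvalues and properly chosen transformations, a convergent process is ultimately quadratically convergent. The chief difficulty is to show that annihilating a lower block makes the opposite upper block quadratically small. Zhou and Brent estimate the departure from normality of a $4\times4$ submatrix, extract a Sylvester-type equation, triangularise its coefficients over the complex field and bound the four unknowns in turn. Two more equations of this kind control the transformation, and a separate induction compares the two triangles of the matrix. We know of no simpler proof in the literature.

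In this paper we read the smallness of the upper block directly from the identity $A^T=p(A)$, where $p$ is a polynomial. No equation has to be solved for this, and no separation of eigenvalues is needed. The identity replaces Lemmas 1–3 of [9], and one application of the Cayley–Hamilton theorem replaces Lemma 4.

The identity itself is classical [3]; our contribution is its use here. The Cayley–Hamilton argument is adapted from the standard uniqueness proof for Sylvester's equation [4, Section 2.4]. The accumulation of errors over a sweep follows the usual pattern for symmetric matrices [8], as it does in [9]. The separation condition, and the idea of enforcing it by sorting, are due to Zhou and Brent.

Section 2 presents the identity and the method, and Section 3 proves the theorem. Section 4, which is not needed for that proof, shows how the separation condition can be met. Section 5 concludes.

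## 2. Basic idea

Let $A$ be a real normal matrix of order $n=2m$. (As in [9], a matrix of odd order is padded.) Arithmetic is exact. Throughout, $X$ is a real matrix orthogonally similar to $A$, partitioned into $2\times2$ blocks $X_{ij}$. We write $\|\cdot\|$ for the Frobenius norm and put

$$\operatorname{off}(X)^2=\sum_{i\ne j}\|X_{ij}\|^2 .$$

The symbol $O(t)$ stands for a quantity of norm at most $Ct$, where $C$ depends only on $n$, the eigenvalues of $A$ and the number $\delta$ in (3) below. We do not assume that $t$ is small. For example, $X=O(1)$ because $\|X\|=\|A\|$. Hence, if $\varepsilon=\operatorname{off}(X)$, anything which is $O(\varepsilon^2)$ is also $O(\varepsilon)$.

**Lemma 1.** *There are numbers $p_1,\dots,p_{n-1}$, depending only on the eigenvalues of $A$, such that for every $X$ and all $i\ne j$*

$$(X_{ij})^T=\sum_{r=1}^{n-1}p_r\sum_{k_1,\dots,k_{r-1}}X_{jk_1}X_{k_1k_2}\cdots X_{k_{r-1}i}.\tag{1}$$

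*For $r=1$ the inner sum means $X_{ji}$.*

**Proof.** By interpolation, choose $p(z)=\sum_{r<n}p_rz^r$ with $p(\lambda)=\bar\lambda$ at each eigenvalue $\lambda$ of $A$. Since $X$ is real and unitarily diagonalisable, $X^T=p(X)$. Now take the $(j,i)$ block of each side. ∎

We regard each product in (1) as a walk $j\to k_1\to\cdots\to i$. To bound $X_{ij}$ it is enough to find small factors on every such walk.

For instance, if $i<j$, every walk from $j$ to $i$ must descend at some point, so every product has a factor from the lower block triangle. Thus $\operatorname{off}(X)=O(\ell)$, where $\ell$ is the norm of the strictly lower block triangle. It therefore makes no difference whether convergence is measured by $\ell$, as in the experiments of [9], or by $\operatorname{off}(X)$.

We now describe the method. A *step* on a pair $i<j$ chooses a real orthogonal $4\times4$ matrix $Q$ such that

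$$B=\begin{pmatrix}X_{ii}&X_{ij}\\X_{ji}&X_{jj}\end{pmatrix},\qquad
Q=\begin{pmatrix}Q_{11}&Q_{12}\\Q_{21}&Q_{22}\end{pmatrix},\qquad
Q^TBQ=\begin{pmatrix}D_{11}&D_{12}\\0&D_{22}\end{pmatrix}.\tag{2}$$

The next iterate $X'$ is obtained by applying $Q^T$ to block rows $i,j$ of $X$ and $Q$ to block columns $i,j$. In particular $X'_{ji}=0$. A *sweep* makes one step on each of the $m(m-1)/2$ pairs. The order is arbitrary and may change from sweep to sweep. Parallel orderings are included, since simultaneous steps on disjoint pairs have the same effect as successive ones.

Fix $\delta>0$. We call a step *proper* if

$$|\gamma-\lambda|\ge\delta\quad\text{for all eigenvalues $\gamma$ of $X_{jj}$ and $\lambda$ of $D_{11}$.}\tag{3}$$

A skipped step, in which $X_{ji}=0$ already and $Q=I$, also counts as proper.

The transformations admitted in [9] are proper in this sense. Inequality (16) there requires $|1-\gamma/\lambda|>c$ for the eigenvalues in (3), and the analysis takes $D_{11}^{-1}$ to be bounded, so that $|\lambda|\ge\mu$ for some constant $\mu>0$. This gives (3) with $\delta=c\mu$. We shall not need the corresponding condition on $X_{ii}$ and $D_{22}$, the separation of $D_{11}$ from $D_{22}$, or the invertibility of either.

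## 3. Theoretical analysis

We first show that every step, proper or not, makes the upper block quadratically small.

**Lemma 2.** *Let $\varepsilon=\operatorname{off}(X)$. After any step on the pair $(i,j)$ we have $X'_{ij}=O(\varepsilon^2)$ and $\operatorname{off}(X')=O(\varepsilon)$.*

**Proof.** The off-diagonal blocks in positions other than $(i,j)$ and $(j,i)$ are transformed orthogonally among themselves. In $X'$ their squared norms therefore sum to at most $\varepsilon^2$.

Apply (1) to $X'$. A walk containing the move $j\to i$ contributes nothing, since $X'_{ji}=0$. Any other walk first leaves $j$ for some $k\notin\{i,j\}$, and later first reaches $i$ from some $l\notin\{i,j\}$. Its product has two factors $X'_{jk}$ and $X'_{li}$ of norm at most $\varepsilon$, and the remaining factors have norm at most $\|A\|$. Hence $X'_{ij}=O(\varepsilon^2)$, and $\operatorname{off}(X')\le\varepsilon+\|X'_{ij}\|=O(\varepsilon)$. ∎

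The small blocks must also survive the later steps of the sweep. This is the only purpose of (3).

**Lemma 3.** *Let $\varepsilon=\operatorname{off}(X)$. In a proper step, $\|Q_{12}\|=\|Q_{21}\|=O(\varepsilon)$.*

**Proof.** Orthogonality gives $\|Q_{12}\|^2=2-\|Q_{11}\|^2=\|Q_{21}\|^2$. A skipped step has $Q_{21}=0$, so assume (3). Let $q$ be the characteristic polynomial of $D_{11}$, and let $Y$ be the first block column of $Q$. By (2) we have $BY=YD_{11}$, so

$$q(B)Y=Yq(D_{11})=0.$$

The quadratic $q$ has bounded coefficients, and $B=\operatorname{diag}(X_{ii},X_{jj})+O(\varepsilon)$. The second block row of this equation therefore gives

$$q(X_{jj})\,Q_{21}=O(\varepsilon).$$

The $2\times2$ matrix $q(X_{jj})$ has bounded entries. Its determinant is the product of the four differences $\gamma-\lambda$ in (3), which has modulus at least $\delta^4$. Its inverse is thus $O(1)$, and $Q_{21}=O(\varepsilon)$. ∎

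We can now follow a complete sweep.

**Theorem 1.** *Let $A$ be a real normal matrix of even order $n$, and let $\delta>0$. There is a constant $K>0$, depending only on $n$, $\delta$ and the eigenvalues of $A$, such that a sweep of proper steps, in any order, takes $X$ to a matrix $\widehat X$ with*

$$\operatorname{off}(\widehat X)\le K\operatorname{off}(X)^2.\tag{4}$$

*In particular, if a sweep starts with $\operatorname{off}(X)<1/K$ and all steps from then on are proper, the off-diagonal norm converges quadratically to zero.*

**Proof.** Put $\varepsilon=\operatorname{off}(X)$. The number of steps is fixed, so by Lemma 2 every matrix $Z$ occurring in the sweep has $\operatorname{off}(Z)=O(\varepsilon)$. Consider a step $Z\to Z'$ on $(i,j)$. For $k\notin\{i,j\}$,

$$\begin{aligned}
Z'_{ik}&=Q_{11}^TZ_{ik}+Q_{21}^TZ_{jk},&\qquad Z'_{ki}&=Z_{ki}Q_{11}+Z_{kj}Q_{21},\\
Z'_{jk}&=Q_{22}^TZ_{jk}+Q_{12}^TZ_{ik},&\qquad Z'_{kj}&=Z_{kj}Q_{22}+Z_{ki}Q_{12}.
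\end{aligned}$$

In each formula the first term is no larger in norm than the old block, because $Q_{11}$ and $Q_{22}$ have spectral norm at most one. The second term is $O(\varepsilon^2)$ by Lemma 3. Blocks outside rows and columns $i,j$ do not change.

Thus a step makes its own two off-diagonal blocks $O(\varepsilon^2)$, by Lemma 2, and adds at most $O(\varepsilon^2)$ to the norm of any other off-diagonal block. Every pair has its turn, so at the end of the sweep all off-diagonal blocks are $O(\varepsilon^2)$. This is (4). After $s$ such sweeps the off-diagonal norm is at most $K^{-1}(K\varepsilon)^{2^s}$. ∎

A convergent process eventually starts a sweep with $\operatorname{off}(X)<1/K$. Theorem 1 therefore contains the theorem of Zhou and Brent.

**Remark.** We have not tried to make $K$ small. It depends on the eigenvalues only through $\|A\|$ and the coefficients of $p$, which may be large. Closeness of two eigenvalues belonging to the same block does no harm, however.

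To see this, suppose that the spectrum splits into $m$ pairs, each real or conjugate, with different pairs at least $\delta$ apart. Let $\chi_k(z)=z^2-t_kz+d_k$ have the $k$th pair as its roots. Take the polynomial $p$ of degree less than $n$ which is congruent modulo $\chi_k$ to $z$ for a real pair, and to $t_k-z$ for a conjugate pair. By the Chinese remainder theorem this linear system for $p$ is nonsingular, even when the two members of a pair coincide. By continuity and compactness, its solution is bounded in terms of $n$, $\|A\|$ and $\delta$ alone. The same then holds for $K$.

## 4. Ordering and sorting

Zhou and Brent argue informally, and confirm by experiment, that sorting leads to properly chosen transformations. In this section we prove a precise local version of this claim. We assume that $A$ has distinct eigenvalues, and take $\delta$ to be one fifth of the least distance between them. By a *disc* we mean a closed disc of radius $\delta$ centred at an eigenvalue of $A$. Different discs are at least $3\delta$ apart. The next lemma is the familiar argument of Bauer and Fike [1].

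**Lemma 4.** *Suppose that $\operatorname{off}(X)\le\delta$. If any set of off-diagonal blocks of $X$ is replaced by zeros, the resulting matrix has exactly one eigenvalue in each disc.*

**Proof.** Write the resulting matrix as $X-E$, where $\|E\|\le\delta$. If $0\le t\le1$ and $(X-tE)v=zv$ with $\|v\|=1$, then $\|(X-zI)v\|\le\delta$. Since $X$ is normal, $z$ lies in a disc. The discs are disjoint and the eigenvalues vary continuously with $t$, so each disc contains one eigenvalue for all $t$, as it does for $t=0$. ∎

Let $\operatorname{off}(X)\le\delta$. Removing all the off-diagonal blocks shows that the discs are shared out among the indices: index $k$ *owns* the two discs containing the eigenvalues of $X_{kk}$. Removing all but $X_{ij}$ and $X_{ji}$ shows that $B$ has one eigenvalue in each of the four discs owned by $i$ and $j$.

Call a step *stationary* if the eigenvalues of $D_{11}$ lie in the discs owned by $i$ before the step. Equivalently, $D_{11}$ receives the two eigenvalues of $B$ nearest to the spectrum of $X_{ii}$. A stationary step satisfies (3), and a skipped step is stationary.

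A stationary step always exists. Since $X_{ii}$ is real, the union of its two discs is invariant under conjugation. The two eigenvalues of $B$ in these discs therefore have a real two-dimensional invariant subspace. Any orthonormal basis of that subspace serves as the first block column of $Q$.

Call a step *sorting* if $B$ has four real eigenvalues and $D_{11}$ receives the two largest.

**Theorem 2.** *Let $A$ be a real normal matrix of even order with distinct eigenvalues. There is an $\varepsilon_0>0$ with the following property. If the process starts with $\operatorname{off}(X)\le\varepsilon_0$ and every step is stationary or sorting, then, for any ordering, the off-diagonal norm tends to zero and all but finitely many sweeps satisfy (4).*

**Proof.** First consider the process for as long as the off-diagonal norm stays at most $\delta$. Let $s_k$ be the sum of the centres of the discs owned by $k$, which is real. A stationary step changes no ownership. In a sorting step the four centres are real, since a disc with nonreal centre is disjoint from its conjugate. If such a step is not stationary, it increases $s_i$ and decreases $s_j$ by the same positive amount. As $i<j$, the sum $\sum_k ks_k$ strictly decreases. There are at most $M=n!$ ways to share out the discs, so fewer than $M$ sweeps contain a nonstationary step. Call these sweeps exceptional.

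By Lemma 2 there is a $C\ge1$ such that a sweep, or any initial part of one, multiplies the off-diagonal norm by at most $C$. Put

$$\rho=\min\{\delta,\,1/(2K)\},\qquad \varepsilon_0=C^{-M}\rho .$$

Suppose that a sweep is preceded by $b<M$ exceptional sweeps and starts with off-diagonal norm at most $C^b\varepsilon_0$, as the first sweep does. The norm then stays at most $C^{b+1}\varepsilon_0\le\rho$ throughout that sweep, so the count above remains valid. If the sweep is not exceptional, it satisfies (4) and at least halves the norm. In either case the supposition holds for the next sweep. By induction it holds for all sweeps, and the theorem follows. ∎

In [9] the placement of complex pairs is left to the double-shift QR algorithm. Theorem 2 requires steps involving such pairs to be stationary, and makes no claim about a particular QR code.

## 5. Conclusions

The quadratic convergence of the Zhou–Brent method rests on two facts. First, once $X_{ji}$ is zero, every remaining walk from $j$ to $i$ has two small factors, so the identity $X^T=p(X)$ makes $X_{ij}$ quadratically small. Second, the Cayley–Hamilton theorem shows that a proper transformation is nearly block diagonal, so later steps preserve this gain.

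For distinct eigenvalues, proper steps are always available near block diagonal form, and sorting the real eigenvalues there causes only finitely many exceptions. Like the analysis in [9], these results are local. They do not establish convergence from an arbitrary starting matrix.
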